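# The Order of the Minimax Exponent for Conditional Functional Parameters in Finite-Valued Quasi-Associated Data, and the Failure of the Area Law for Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the conditional distribution function, density and hazard function of a real response when the explanatory variable is the whole past of a record with $q$ binary channels. The record is quasi-associated, has covariance coefficients $O(e^{-ak})$, and is cut into a stationary sequence of $n$ curves. The response is a bounded function of the next measurement plus Gaussian noise. No small-ball or Hölder condition is imposed. For $q\ge6$ and $a\le10^{-4}q$, we prove that the minimax risk, averaged over time and maximized over the length of the curves, lies between two negative powers of $\log n$ whose exponents are absolute multiples of $a/q$. The double-kernel estimator attains the upper bound. The lower bound rests on a new construction: a chain of $L$ variables with 16 values each, in which the maximal correlation of any two sets decays exponentially with their distance, although the mutual information of the two halves grows like a power of $L$. This answers negatively a question of Brandão and Horodecki on the area law for mixed states.

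**Keywords:** conditional hazard function; quasi-association; functional data; minimax rate; mutual information; area law

**MSC:** 62G05; 62G20; 62M20; 94A17

## 1. Introduction

Functional data often arise when a long record is cut into curves. One then wants the conditional law of a future response given what has been recorded, which is an explanatory variable of unbounded dimension. The kernel approach to this problem is presented in [2]. For independent curves with exponential small-ball probabilities, the optimal rates are logarithmic [3,4].

Quasi-association, in the form introduced in [5], controls nonlinear dependence through ordinary covariances. It was applied to regression on Hilbertian variables in [6]. In [1], Daoudi, Elmezouar and Alshahrani study kernel estimators of the conditional distribution function, density and hazard function when the covariance coefficients are $O(e^{-ak})$. They also impose a Hölder condition and conditions on simple and joint small-ball probabilities. Their simulations indicate that dependence slows convergence, but the parameter $a$ does not appear in their rates.

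This raises the question of what rate the covariance condition guarantees by itself.

For stationary ergodic sequences, the law given the whole past can be estimated consistently, without a rate [7]. A rate is obtained in [8] when the mutual information between the past and the future is bounded. Such a bound is called an *area law*. In our setting it would give the rate $(\log n)^{-1/2}$, and the dependence would affect only the constant.

In [9], it is proved that exponential decay of correlations implies an area law for pure quantum states on a chain; see also [10,13]. For Gibbs states, an area law for mutual information is proved in [11]. The authors of [9] ask whether exponential decay of correlations gives a bound of this kind for general mixed states, which include all classical distributions. As far as we know, this question has remained open.

In this paper, we show that the area law fails by a power of the length, already for classical distributions (Theorem 1 and Corollary 1). For quasi-associated records with $q\ge6$ binary channels and $a\le10^{-4}q$, we then obtain two results.

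- The largest information that $m$ consecutive measurements can share with the others is $m^{1-\eta}$, with $\eta$ of order $a/q$ (Theorem 2).
- The minimax risk for each of the three conditional parameters, over curves of arbitrary length, is $(\log n)^{-\eta'}$, with $\eta'$ of order $a/q$ (Theorem 3).

Thus the speed of the exponential decay enters the exponent of the optimal rate, and no positive exponent works for all $a$. We determine these exponents up to absolute constant factors.

Several tools are borrowed. The passage from mutual information to short-memory prediction follows [8]. The recursion over scales in the upper bound is in the spirit of [9,10,12]. The construction uses random linear codes [17], bits placed on the edges of a graph [16], random Cayley graphs [15], and the small correlation of inner products modulo two with product functions [14]. A different multiscale random construction, for pure states and with conjectural decay of correlations, appears in [13].

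Section 2 describes the model. Section 3 contains the main results, and Section 4 treats the area law. Section 5 concludes. The lemmas are proved in Appendix A.

## 2. Model and Estimator

Let $(\xi_t)_{t\ge1}$ take values in $\{-1,1\}^q$. For $s\ne t$ and $k\geq 1$, put

$$\lambda_{s,t}=\sum_{i,j=1}^q|\mathrm{Cov}(\xi_s^i,\xi_t^j)|,\qquad \lambda_k=\sup_s\sum_{t:\,|t-s|\ge k}\lambda_{s,t}.$$

The record is *quasi-associated* if, for all disjoint finite sets $I,J$ and all real functions $\varphi,\psi$,

$$|\mathrm{Cov}(\varphi(\xi_I),\psi(\xi_J))|\le \mathrm{Lip}(\varphi)\,\mathrm{Lip}(\psi)\sum_{s\in I}\sum_{t\in J}\lambda_{s,t}.\tag{1}$$

Lipschitz constants refer to the $\ell^1$ distance. The $i$th curve is $(\xi_{(i-1)p+1},\dots,\xi_{ip})$, and $n$ curves are observed.

The response and the explanatory variable at time $t$ are

$$S_t=r(\xi_t)+\epsilon_t,\qquad R_t=(\vartheta\xi_{t-1},\vartheta^2\xi_{t-2},\dots,\vartheta^{t-1}\xi_1,0,\dots)\in\ell^2,$$

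where $\vartheta=1/(2\sqrt q)$. The weights only place the past in a Hilbert space: conditioning on $R_t$ means conditioning on $\xi_1,\dots,\xi_{t-1}$. Let $F_t$, $f_t$ and $Z_t=f_t/(1-F_t)$ be the conditional distribution function, density and hazard function of $S_t$ given $R_t$.

For an integer $m$, let $\mathcal T_t=\{t-ip: i\ge1,\ t-ip>m\}$. The estimators of [1,2], computed at the same position in the earlier curves, are

$$\hat F_t(s)=\frac{\sum_{u\in\mathcal T_t}K(h_K^{-1}\|R_t-R_u\|)\,H(h_H^{-1}(s-S_u))}{\sum_{u\in\mathcal T_t}K(h_K^{-1}\|R_t-R_u\|)},\qquad \hat f_t=\hat F_t',\qquad \hat Z_t=\frac{\hat f_t}{1-\hat F_t}.\tag{2}$$

A fraction with zero denominator is set to zero.

Fix a compact interval $\mathcal S$ of positive length. For $\theta\in\{F,f,Z\}$, the loss and the risk are

$$\ell(\hat\theta,\theta)=\int_{\mathcal S}\min\{1,|\hat\theta(s)-\theta(s)|\}\,ds,\qquad \mathcal R_n(\hat\theta)=\frac1{np}\sum_{t=1}^{np}\mathbb E\,\ell(\hat\theta_t,\theta_t).$$

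A general estimator $\hat\theta_t$ may be any measurable function of $(\xi_u,S_u)_{u<t}$.

## 3. Mutual Information and the Rate of the Kernel Estimators

### 3.1. Assumptions and Necessary Background Knowledge

Fix $q$ and $a,\Lambda>0$.

**(A1)** The law of $\xi$ is invariant under the shift by $p$.

**(A2)** The record is quasi-associated, and $\lambda_k\le\Lambda e^{-ak}$ for $k\ge1$.

**(A3)** The unknown function $r$ takes values in $[-1,1]$. The $\epsilon_t$ are independent standard normal variables, independent of $\xi$.

**(A4)** The kernel is $K=\mathbf 1_{[0,1]}$, and $H$ is a distribution function with a bounded density supported in $[-1,1]$. Moreover,

$$m=\Big\lfloor\frac{\log_2n}{32q}\Big\rfloor,\qquad h_K=\tfrac32\vartheta^m,\qquad h_H=n^{-1/8}.$$

Let $\mathcal P_p$ be the class of models satisfying (A1)–(A3), and define

$$\mathcal R_n^*(\theta)=\sup_{p\ge1}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_p}\mathcal R_n(\hat\theta).$$

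We write Ent for entropy and MI for mutual information, with natural logarithms. Put

$$D_P(m)=\sup_{B,O}\mathrm{MI}(\xi_B;\xi_O),\qquad D(m)=\sup_p\sup_{P\in\mathcal P_p}D_P(m),$$

where $B$ is an interval of length at most $m$ and $O$ is a finite set disjoint from $B$.

A function on a discrete cube that is bounded by one is 1-Lipschitz. Hence (A2) gives

$$|\mathrm{Cov}(\varphi(\xi_I),\psi(\xi_J))|\le\Lambda|I|\,e^{-a\,\mathrm{dist}(I,J)}\|\varphi\|_\infty\|\psi\|_\infty.\tag{3}$$

Unless stated otherwise, positive constants $c,C$ depend only on $q,a,\Lambda,\mathcal S$ and $H$.

### 3.2. Brief Comment on the Conditions

Assumption (A1) says that the curves form a stationary sequence. Their length $p$ is unrestricted. Assumption (A2) is condition (P5) of [1], imposed on the individual measurements, so that it also acts inside a curve. Assumption (A3) is a regression model with Gaussian errors, as in the simulations of [1]. The tuning in (A4) uses neither $a$ nor $\Lambda$.

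The measurements are finite-valued, which is a restriction compared with [1]. On the other hand, nothing corresponds to the small-ball conditions (P1) and (P6) of [1], or to the Hölder dependence on the explanatory variable in (P2).

### 3.3. A Chain with Hidden Information

Consider a chain of $L=M2^d$ sites, divided into $M$ consecutive *rows* of length $2^d$. Each site $i$ carries a variable $X_i\in\{-1,1\}^4$. The next theorem stores an arbitrary distribution on $\nu$ bits in this chain while keeping correlations exponentially small.

**Theorem 1.** *Let $0<\delta\le1/120$, and let $b,d\ge1$ be integers. There exist a multiple $M$ of $2b$ with $5\le M\le C(\delta,b)d^2$, an integer $\nu\ge2^{(1-60\delta)d-1}$, and a map $\sigma:\{-1,1\}^{4L}\to\mathbb F_2^\nu$ whose fibres all have the same size, with the following properties.*

*For any probability $\mu$ on $\mathbb F_2^\nu$, let $P_\mu$ be the law under which $\sigma(X)$ has law $\mu$ and $X$ is conditionally uniform on its fibre. Then, for all disjoint sets of sites $I,J$ and all functions $\varphi(X_I)$, $\psi(X_J)$:*

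*(i)* $\ |\mathrm{Cov}_\mu(\varphi,\psi)|\le2^{-\delta\,\mathrm{dist}(I,J)/4}\,(\mathrm{Var}_\mu\varphi\ \mathrm{Var}_\mu\psi)^{1/2}$.

*(ii) The covariance is an affine function of $\mu$, and*

$$|\mathrm{Cov}_\mu(\varphi,\psi)|\le4\,\mathrm{Lip}(\varphi)\,\mathrm{Lip}(\psi)\sum_{i\in I}\sum_{j\in J}2^{-\delta|i-j|/4}.$$

*(iii) If $I$ misses an entire row, then $X_I$ is uniform. The two halves of the chain have mutual information $\nu\log2-\mathrm{Ent}(\mu)$.*

**Proof of Theorem 1.** The construction needs a code whose words are either zero or dense on every dyadic block, and a graph in which the support of every word is connected.

**Lemma 1.** *There are linear codes $\mathcal C_j\subset\mathbb F_2^{2^j}$, $j\ge0$, such that $\mathcal C_{j+1}\subset\mathcal C_j\times\mathcal C_j$, every nonzero word of $\mathcal C_j$ has weight at least $\delta2^j$, and $\dim\mathcal C_j\ge2^{(1-60\delta)j-1}$.*

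Put $\mathcal C=\mathcal C_d$ and $\nu=\dim\mathcal C$. We call the coordinates $v\in\{0,\dots,2^d-1\}$ *classes*, and we write $\oplus$ for addition of binary digits modulo two. The restriction of a word of $\mathcal C$ to a dyadic block of length $2^j$ belongs to $\mathcal C_j$.

**Lemma 2.** *There are $\gamma_1,\dots,\gamma_M\in\{0,\dots,2^d-1\}$, with $M$ as in Theorem 1, such that the support of every nonzero $u\in\mathcal C$ induces a connected subgraph of the graph with edges $\{v,v\oplus\gamma_k\}$.*

Let $(k,v)$ be the site at position $v$ in row $k$. Give it two *slots*, assigned to the classes $v$ and $v\oplus\gamma_k$. Each slot $e$ holds two bits $x_e,\kappa_e\in\mathbb F_2$. The four bits of a site $i$, written as signs, form $X_i$.

Every class $v$ has two slots in each row. List its slots as $e_1,\dots,e_{2M}$ and put

$$y_v=\sum_{i=1}^{2M}x_{e_i}+\sum_{i=1}^{2M-1}\kappa_{e_i}\kappa_{e_{i+1}}\in\mathbb F_2.\tag{4}$$

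Define $\sigma(X)$ to be the linear form $u\mapsto\langle u,y\rangle$ on $\mathcal C$. A basis of $\mathcal C$ identifies it with an element of $\mathbb F_2^\nu$. If $X$ is uniform, then so is $y$, and hence the fibres have equal size.

The uniform law $P_\sigma$ on the fibre over a given form $\sigma$ has density

$$\sum_{u\in\mathcal C}(-1)^{\sigma(u)+\langle u,y\rangle}\tag{5}$$

with respect to the uniform law.

Let $\Omega(u)$ be the set of sites that carry a slot of some class in $\operatorname{supp}u$. For a set of sites $I$, let $\mathcal C(I)=\{u\in\mathcal C:\Omega(u)\subset I\}$. Averaging over the bits $x_e$ outside $I$ removes all terms of (5) with $u\notin\mathcal C(I)$. Thus the density of $X_I$ is (5) with $\mathcal C(I)$ in place of $\mathcal C$.

If $I$ misses a row, then $\mathcal C(I)=\{0\}$, so $X_I$ is uniform. Since $\mathrm{Ent}(P_\mu)=(4L-\nu)\log2+\mathrm{Ent}(\mu)$, this proves (iii).

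Now fix disjoint $I,J$. Call a class *split* if all its slots lie in $I\cup J$ and it has slots in both sets. For a split class $v$, put

$$d_v=\min\{|i-j|:\ i\in I,\ j\in J,\ \text{and $i$ or $j$ carries a slot of }v\}.$$

Let $\mathrm{spl}(u)$ be the number of split classes in $\operatorname{supp}u$.

**Lemma 3.** *Let $u\in\mathcal C(I\cup J)$.*

*(a) If $\Omega(u)$ meets both $I$ and $J$, then $\mathrm{spl}(u)\ge1$.*

*(b) If $v\in\operatorname{supp}u$ is split, then $\mathrm{spl}(u)\ge\delta d_v/2$.*

*Moreover, at least one of $\mathcal C(I)$ and $\mathcal C(J)$ equals $\{0\}$.*

By symmetry, assume $\mathcal C(J)=\{0\}$. Then $X_J$ is uniform under every $P_\sigma$, so

$$\mathrm{Cov}_\mu(\varphi,\psi)=\sum_\sigma\mu(\sigma)\,\mathrm{Cov}_\sigma(\varphi,\psi).\tag{6}$$

**Lemma 4.** *Assume $\mathcal C(J)=\{0\}$ and fix $\sigma$. There are a set $U\subset\mathcal C(I\cup J)$ of words with $\mathrm{spl}(u)\ge1$ and numbers $\alpha_u,\beta_u\ge0$ such that*

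$$|\mathrm{Cov}_\sigma(\varphi,\psi)|\le\sum_{u\in U}2^{-\mathrm{spl}(u)/2}\alpha_u\beta_u.\tag{7}$$

*They satisfy*

$$\sum_{u\in U}\alpha_u^2\le\mathbb E_\sigma\varphi^2,\qquad \sum_{u\in U:\,u_v=1}\alpha_u^2\le\mathrm{Lip}(\varphi)^2\quad\text{for every split }v,\tag{8}$$

*and the same bounds hold for $\beta_u$ with $\psi$.*

By Lemma 3(b), every coefficient $2^{-\mathrm{spl}(u)/2}$ in (7) is at most $2^{-\delta\,\mathrm{dist}(I,J)/4}$. Centre $\varphi$ and $\psi$ under $P_\mu$. The first bound of (8) and the Cauchy–Schwarz inequality, applied in (7) and then in (6), give (i).

For (ii), assign each $u\in U$ to one split class in its support. Lemma 3(b) and the second bound of (8) give

$$|\mathrm{Cov}_\sigma(\varphi,\psi)|\le\mathrm{Lip}(\varphi)\,\mathrm{Lip}(\psi)\sum_{v\text{ split}}2^{-\delta d_v/4}.$$

Two sites carry four slots, so a pair $(i,j)$ realizes $d_v$ for at most four classes. With (6), this proves (ii). □

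### 3.4. Growth of the Mutual Information

**Theorem 2.** *If $a\le q$, then $D(m)\le Cm^{1-a/(16q)}$ for all $m\geq 1$. If $q\ge6$ and $a\le10^{-4}q$, then also*

$$D(m)\ge c\,m^{1-4000a/q}$$

*for all sufficiently large $m$.*

**Proof of Theorem 2.** The upper bound follows from two lemmas.

**Lemma 5.** *For probabilities $\pi,\pi'$ on a finite set,*

$$|\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi')|\le\sum_z|\pi(z)-\pi'(z)|^{1/2}.$$

**Lemma 6.** *If $a\le q$, every record with values in $\{-1,1\}^q$ that satisfies (3) has $D_P(m)\le Cm^{1-a/(16q)}$.*

For the lower bound, apply Theorem 1 with

$$b=\lfloor(q-2)/4\rfloor\ge q/9,\qquad \delta=6a/b\le54a/q<1/120.$$

Group $b$ consecutive sites into one instant. This gives a curve of length $p=L/b\le C_0d^22^d$, where $C_0$ does not depend on $d$. Since $60\delta\le3240a/q$, for all large $d$ we have

$$\nu\ge(C_0d^22^d)^{1-4000a/q}\ge p^{1-4000a/q}.\tag{9}$$

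Write $\sigma=(\sigma',\sigma'')$, with $\nu'=\lceil\nu/2\rceil$ and $\nu''=\lfloor\nu/2\rfloor$ bits respectively. For an integer $k_0\le\nu'$, call $\sigma'$ *active* if its first $k_0$ bits vanish. For a map $T:\mathbb F_2^{\nu'}\to\mathbb F_2^{\nu''}$, define a law $\mu_T$ as follows:

- $\sigma'$ is uniform;
- if $\sigma'$ is active, then $\sigma''=T(\sigma')$;
- otherwise, $\sigma''$ is conditionally uniform.

**Lemma 7.** *There is $k_0=k_0(q,a,\Lambda)$ with the following property. For all large $d$ and every $T$, there is a record satisfying (A1) and (A2) whose curves are independent and whose first $4b$ channels have law $P_{\mu_T}$ on each curve.*

By Theorem 1(iii), the two halves of a curve of this record have mutual information at least

$$\nu\log2-\mathrm{Ent}(\mu_T)=2^{-k_0}\nu''\log2.$$

Given a large $m$, take the largest $d$ with $C_0d^22^d\le m$. Then $p\le m$ and $C_0d^22^d\ge m/8$, so (9) gives the lower bound. □

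### 3.5. The Minimax Rate for the Distribution Function, the Density and the Hazard Function

**Theorem 3.** *Let $q\ge6$ and $a\le10^{-4}q$. For each $\theta\in\{F,f,Z\}$ and all sufficiently large $n$,*

$$c\,(\log n)^{-14000a/q}\le\mathcal R_n^*(\theta)\le C\,(\log n)^{-a/(32q)}.$$

*Under (A4), the estimators (2) satisfy the upper bound uniformly in $p$, and this only requires $a\le q$. The lower bound already holds for independent curves of length $p\le C(\log n)^{5/3}$.*

**Proof of Theorem 3.** The upper bound follows from Theorem 2 and the next lemma.

**Lemma 8.** *Under (A1)–(A4), for all large $n$, each estimator in (2) satisfies*

$$\mathcal R_n(\hat\theta)\le C\big\{(D_P(m)/m)^{1/2}+n^{-1/40}\big\}.$$

For the lower bound, we need to convert differences of probabilities into losses.

**Lemma 9.** *Let $\theta^{(\alpha)}$ be the distribution function, density or hazard function of $\alpha\mathcal N(1,1)+(1-\alpha)\mathcal N(-1,1)$. Then $\ell(\theta^{(\alpha)},\theta^{(\alpha')})\ge c|\alpha-\alpha'|$ for $\alpha,\alpha'\in[0,1]$.*

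Take the smallest $d$ with $(C_0d^22^d)^{3/5}\ge2\log_2(2n)$. Then $p\le C(\log n)^{5/3}$. Since $1-4000a/q\ge3/5$, (9) gives $2^{\nu'}\ge2n$. Choose $T$ uniformly at random, and generate the record of Lemma 7.

Let $\sigma_1,\dots,\sigma_n$ be the values of $\sigma$ on the $n$ curves. With probability at least $2^{-k_0}(1-n2^{-\nu'})\ge2^{-k_0-1}$, the string $\sigma_i'$ is active and has not occurred before. On this event, given $\sigma_1,\dots,\sigma_{i-1},\sigma_i'$, the string $\sigma_i''$ is uniform, but it is determined by $T$. The chain rule and (9) therefore give

$$\Delta:=\frac{\mathrm{MI}(T;\xi_1,\dots,\xi_{np})}{np}\ge\frac{2^{-k_0-1}\nu''\log2}{p}\ge c\,p^{-4000a/q}.\tag{10}$$

Let $\pi_t^T$ be the law of $\xi_t$ given $R_t$ and $T$, and let $\bar\pi_t$ be its law given $R_t$ alone. By the chain rule and Lemma 5,

$$\Delta=\frac1{np}\sum_t\mathbb E\big[\mathrm{Ent}(\bar\pi_t)-\mathrm{Ent}(\pi_t^T)\big]\le\sum_z\frac1{np}\sum_t\mathbb E|\pi_t^T(z)-\bar\pi_t(z)|^{1/2}.$$

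By Jensen's inequality, some $z_0\in\{-1,1\}^q$ satisfies

$$\frac1{np}\sum_t\mathbb E|\pi_t^T(z_0)-\bar\pi_t(z_0)|\ge4^{-q}\Delta^2.\tag{11}$$

Put $r(z_0)=1$ and $r=-1$ elsewhere. Under $T$, the target is $\theta_t^T=\theta^{(\alpha)}$ with $\alpha=\pi_t^T(z_0)$. Given $R_t$, the earlier responses carry no further information about $T$.

Fix $t$, and let $T'$ be a conditionally independent copy of $T$ given the observations before time $t$. For any estimator, the triangle inequality, Lemma 9 and Jensen's inequality give

$$2\,\mathbb E\,\ell(\hat\theta_t,\theta_t^T)\ge\mathbb E\,\ell(\theta_t^T,\theta_t^{T'})\ge c\,\mathbb E|\pi_t^T(z_0)-\pi_t^{T'}(z_0)|\ge c\,\mathbb E|\pi_t^T(z_0)-\bar\pi_t(z_0)|.$$

By (10) and (11), the risk averaged over $T$ is at least $c\,p^{-8000a/q}\ge c(\log n)^{-14000a/q}$. The maximal risk is at least this average. □

Suppose instead that sets of measurements at distance greater than some fixed $k$ are independent. Removing $k$ measurements from each end of an interval shows that $D_P(m)\le2kq\log2$. Lemma 8 then gives the exponent $1/2$, however large $k$ is. Theorem 3 shows that exponential decay of covariances cannot guarantee this exponent when $a/q$ is small.

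## 4. The Area Law for Mutual Information

For a state $\rho$ of a quantum chain, correlations between regions $I$ and $J$ are measured in [9] by

$$\mathrm{Cor}(I:J)=\max_{\|A\|,\|B\|\le1}\big|\mathrm{tr}\big((A\otimes B)(\rho_{IJ}-\rho_I\otimes\rho_J)\big)\big|.$$

An area law would bound the mutual information between an interval and its complement independently of the length of the chain, given the local dimension and an exponential bound on Cor.

**Corollary 1.** *For every $\varrho\ge480$ and for arbitrarily large $L$, there is a diagonal state on $L$ sites of dimension 16 such that*

$$\mathrm{Cor}(I:J)\le2^{-\mathrm{dist}(I,J)/\varrho}\quad\text{for all disjoint }I,J,\tag{12}$$

*and whose two halves have mutual information at least $c(\varrho)L^{1-240/\varrho}/\log^2L$.*

*Conversely, for every diagonal state on such a chain that satisfies (12), this mutual information is at most $C(\varrho)L^{1-1/(100\varrho)}$.*

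**Proof of Corollary 1.** Apply Theorem 1 with $\delta=4/\varrho$, $b=1$ and a point mass $\mu$. Let $\rho$ be the diagonal matrix with entries $P_\mu$.

Only the diagonals of $A$ and $B$ contribute to Cor, and these are complex functions bounded by one. A real operator between $L^2$ spaces keeps its norm under complexification. Hence Theorem 1(i) gives (12). The mutual information equals $\nu\log2$ by Theorem 1(iii), and $2^d\ge c(\varrho)L/\log^2L$.

Conversely, (12) implies (3) with $q=4$, $\Lambda=1$ and $a=(\log2)/\varrho$. Lemma 6 gives the upper bound. □

## 5. Conclusions and Perspectives

For records with $q\ge6$ binary channels and $a\le10^{-4}q$, quasi-association with covariance decay $e^{-ak}$ guarantees a logarithmic rate for the conditional distribution function, density and hazard function given the whole past. Over curves of arbitrary length, the best exponent has order $a/q$, and the usual kernel estimators achieve this order. The obstruction is mutual information that grows like a power of the length while correlations decay exponentially.

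Several questions remain. Our numerical constants are far apart, and we have not found the exact exponent. The lower bound uses curves whose length grows with $n$, so it does not settle the case $p=1$, in which the record itself is stationary. We have not treated real-valued measurements or lower bounds for larger values of $a/q$.

## Appendix A

**Proof of Lemma 1.** Let $j_0$ be the largest integer with $2^{j_0}\le1/\delta$. For $j\le j_0$, the weight condition is automatic. For $j<j_0$, let $\mathcal C_j$ be the whole space.

Write $\omega(u)$ for the weight of $u$ divided by its length. For $j\ge j_0$, put

$$\nu_j=\dim\mathcal C_j,\qquad W_j=\sum_{u\in\mathcal C_j}2^{-4\nu_j\omega(u)}\ge1.$$

A uniformly random subspace of codimension $k$ contains a given nonzero vector with probability at most $2^{-k}$.

Take $\nu_{j_0}=2^{j_0-1}>1/(4\delta)$. For a random subspace of this dimension,

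$$\mathbb EW_{j_0}\le1+2^{-\nu_{j_0}}(5/4)^{2\nu_{j_0}}\le2.$$

Fix a subspace with $W_{j_0}\le2$. Define the later dimensions by $\nu_{j+1}=\lfloor2(1-28\delta)\nu_j\rfloor$. Since $4\delta\nu_j>1$,

$$\nu_{j+1}\ge2(1-30\delta)\nu_j\ge\tfrac32\nu_j.\tag{13}$$

We construct the codes inductively so that the weight condition holds and

$$W_{j+1}\le4W_j^{\nu_{j+1}/\nu_j}.\tag{14}$$

Suppose this has been done up to $\mathcal C_j$. By (13) and (14),

$$\frac{\log_2W_j}{\nu_j}\le\frac1{\nu_{j_0}}+\sum_{i>j_0}\frac2{\nu_i}\le\frac5{\nu_{j_0}}\le20\delta.$$

Let $\mathcal C_{j+1}$ be a uniformly random subspace of $\mathcal C_j\times\mathcal C_j$ of dimension $\nu_{j+1}$, and put $\tau=\nu_{j+1}/(2\nu_j)<1$. By concavity of $x\mapsto x^\tau$,

$$\mathbb E[W_{j+1}-1]\le2^{\nu_{j+1}-2\nu_j}\Big(\sum_{u\in\mathcal C_j}2^{-4\tau\nu_j\omega(u)}\Big)^2\le2^{\nu_{j+1}-2\nu_j}\big(2^{(1-\tau)\nu_j}W_j^\tau\big)^2=W_j^{2\tau}.$$

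By Markov's inequality, (14) fails with probability at most $1/3$.

The number of pairs $(u,u')\in\mathcal C_j\times\mathcal C_j$ with $\omega(u)+\omega(u')<2\delta$ is at most $W_j^2\,2^{8\delta\nu_j}\le2^{48\delta\nu_j}$. Each nonzero pair belongs to $\mathcal C_{j+1}$ with probability at most $2^{-56\delta\nu_j}$. Thus the weight condition fails with probability at most $2^{-8\delta\nu_j}<1/4$.

Some subspace therefore has both properties. The bound on the dimension follows from (13) and the inequality $1-30\delta\ge2^{-60\delta}$. □

**Proof of Lemma 2.** Put $M_0=\lceil2(d+1)/\delta^2\rceil$ and fix $1\le j\le d$. Draw $M_0$ independent uniform elements of $\mathbb F_2^{j-1}$. By Hoeffding's inequality, the average of a given nontrivial character over them has modulus at least $\delta$ with probability at most $2e^{-(d+1)}$. There are fewer than $2^{d-1}$ such characters. Hence there is a list $E_j$ for which all these averages have modulus at most some $\delta'<\delta$.

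Let $A,A'\subset\mathbb F_2^{j-1}$ have densities $\alpha,\alpha'\ge\delta$. By Fourier expansion and Parseval's identity, the density of $(A\oplus z)\cap A'$, averaged over $z\in E_j$, is at least $\alpha\alpha'-\delta'\sqrt{\alpha\alpha'}>0$. So this intersection is nonempty for some $z\in E_j$.

Take for the $\gamma_k$ all numbers $2^{j-1}+z$, with $1\le j\le d$ and $z\in E_j$. Repeat some of them to make $M$ a multiple of $2b$.

We show by induction on $j$ that the part of $\operatorname{supp}u$ in any dyadic block of length $2^j$ is empty or connected. This is clear for $j=0$. In the inductive step, only the case in which both halves meet the support needs an argument. By Lemma 1, the support then has density at least $\delta$ in each half. An edge arising from $E_j$ therefore joins the two parts. □

**Proof of Lemma 3.** (a) Suppose that no class in $\operatorname{supp}u$ is split. Each of these classes then has all its slots in $I$ or all its slots in $J$. Adjacent classes share a site, so they lie on the same side. By Lemma 2, the whole support lies on one side, a contradiction.

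(b) The class $v$ has slots in every row. It therefore has a slot in $I$ and a slot in $J$ that lie in the same row or in consecutive rows. Hence $d_v<2^{d+1}$. Let $2^j$ be the largest power of two not exceeding $d_v$. Then $j\le d$. Let $Q$ be the dyadic block of classes of length $2^j$ that contains $v$.

Take $v'\in Q\cap\operatorname{supp}u$. The slots of $v$ at $(k,v)$ and $(k,v\oplus\gamma_k)$ correspond to the slots of $v'$ at $(k,v')$ and $(k,v'\oplus\gamma_k)$. The map $v\mapsto v\oplus\gamma_k$ permutes dyadic blocks, so corresponding slots are at distance less than $2^j\le d_v$.

All these slots lie in $I\cup J$. By the definition of $d_v$, corresponding slots lie on the same side. Thus $v'$ is split. The restriction of $u$ to $Q$ is nonzero, so $\mathrm{spl}(u)\ge\delta2^j\ge\delta d_v/2$.

Finally, suppose that $u\in\mathcal C(I)$ and $u'\in\mathcal C(J)$ are both nonzero. Their supports are disjoint and contain no split class. Then $u+u'$ contradicts (a). □

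**Proof of Lemma 4.** Let $U\cup\{0\}$, with $0\notin U$, be a set of representatives of $\mathcal C(I\cup J)/\mathcal C(I)$. If $u\in\mathcal C(I\cup J)\setminus\mathcal C(I)$, then $\Omega(u)$ meets $J$. It also meets $I$, because $\mathcal C(J)=\{0\}$. By Lemma 3(a),

$$\mathrm{spl}(u)\ge1\quad\text{for every }u\in\mathcal C(I\cup J)\setminus\mathcal C(I).\tag{15}$$

Let $P^I$ be the law of $X_I$ under $P_\sigma$, and let $G$ be its density. Averaging $G$ over the bits $x_e$ gives one, so the vector $\kappa_I$ of the bits $\kappa_e$ in $I$ is uniform under $P^I$. By (5), the density of $X_{I\cup J}$ is

$$G(X_I)\sum_{u\in U\cup\{0\}}(-1)^{\sigma(u)+\langle u,y\rangle}.$$

For $u\in\mathcal C(I\cup J)$, sort the monomials in (4) according to the sides on which their variables lie:

$$\langle u,y\rangle=A_u(X_I)+B_u(X_J)+\kappa_I^{\top}N_u\kappa_J.$$

The functions $A_u$ and $B_u$ are linear in $u$. The matrix $N_u$ is block diagonal, with one block for each class. A split class has two consecutive slots on different sides, so its block is nonzero if the class belongs to $\operatorname{supp}u$. Hence $\operatorname{rank}N_u\ge\mathrm{spl}(u)$.

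Put

$$\varphi_u(\kappa_I)=\mathbb E_{P^I}[\varphi\,(-1)^{A_u}\mid\kappa_I],\qquad \psi_u(\kappa_J)=\mathbb E[\psi\,(-1)^{B_u}\mid\kappa_J],$$

where $X_J$ is uniform. In $\mathbb E_\sigma[\varphi\psi]$, the term $u=0$ is the product of the means. Therefore

$$\mathrm{Cov}_\sigma(\varphi,\psi)=\sum_{u\in U}(-1)^{\sigma(u)}\,\mathbb E\big[\varphi_u(\kappa_I)\psi_u(\kappa_J)(-1)^{\kappa_I^\top N_u\kappa_J}\big],$$

with $\kappa_I,\kappa_J$ independent and uniform.

If $N_u$ has rank $k$, invertible linear changes of variables turn its bilinear form into the inner product of the first $k$ coordinates. By orthogonality of characters, the operator with kernel $(-1)^{\kappa_I^\top N_u\kappa_J}$ then has $L^2$ norm $2^{-k/2}$. This is Lindsey's inequality; see [14]. It proves (7) with $\alpha_u=\|\varphi_u\|_2$ and $\beta_u=\|\psi_u\|_2$.

It remains to prove (8). For a split class $v$, choose one of its slots $e$ in $I$, and let $\tau_v$ flip the bit $x_e$. All words of $\mathcal C(I)$ vanish at $v$. Hence $\tau_v$ preserves $P^I$ and $\kappa_I$, and it changes $A_u$ by $u_v$.

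If $u\ne u'$ belong to $U$, then (15) gives a split class $v$ with $u_v\ne u'_v$. Applying $\tau_v$ shows that $(-1)^{A_u+A_{u'}}$ has conditional mean zero given $\kappa_I$. The functions $(-1)^{A_u}$, $u\in U$, are therefore conditionally orthonormal. Bessel's inequality gives the first bound of (8).

For the second bound, put $\tilde\varphi=(\varphi-\varphi\circ\tau_v)/2$. Then $|\tilde\varphi|\le\mathrm{Lip}(\varphi)$, and $\tilde\varphi_u=\varphi_u$ whenever $u_v=1$. Apply the first bound to $\tilde\varphi$.

The argument for $\psi$ is the same, with a slot in $J$. □

**Proof of Lemma 5.** Since $\int_0^1(1+\log x)^2dx=1$, the Cauchy–Schwarz inequality gives $|x\log x-y\log y|\le|x-y|^{1/2}$ on $[0,1]$. Sum over $z$. □

**Proof of Lemma 6.** Put $\beta=a/(2q)$. Let $|B_0|\le\beta g$ and $\mathrm{dist}(B_0,O)\ge g$. For a value $z$ of $\xi_{B_0}$, apply (3) to $\mathbf 1\{\xi_{B_0}=z\}$ and to the sign of $\mathbb P(\xi_{B_0}=z\mid\xi_O)-\mathbb P(\xi_{B_0}=z)$. This gives

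$$\mathbb E\big|\mathbb P(\xi_{B_0}=z\mid\xi_O)-\mathbb P(\xi_{B_0}=z)\big|\le\Lambda\beta ge^{-ag}.$$

By Lemma 5,

$$\mathrm{MI}(\xi_{B_0};\xi_O)\le2^{ag/2}(\Lambda\beta ge^{-ag})^{1/2}\le1\tag{16}$$

for all $g\ge g_0(q,a,\Lambda)$. We choose $g_0\ge2/\beta$.

For disjoint sets $B_0,B_1,B_2,O$, the chain rule gives

$$\mathrm{MI}(\xi_{B_0\cup B_1\cup B_2};\xi_O)\le\mathrm{MI}(\xi_{B_0};\xi_O)+\mathrm{MI}(\xi_{B_1};\xi_{O\cup B_0})+\mathrm{MI}(\xi_{B_2};\xi_{O\cup B_0\cup B_1}).$$

An interval of length at most $2g+\lfloor\beta g\rfloor$ consists of two end intervals of length at most $g$ and a possibly empty middle interval to which (16) applies. Hence

$$D_P(2g+\lfloor\beta g\rfloor)\le2D_P(g)+1\qquad(g\ge g_0).$$

Define $g_{k+1}=2g_k+\lfloor\beta g_k\rfloor\ge(2+\beta/2)g_k$. Since $D_P(g_0)\le qg_0\log2$, we obtain $D_P(g_k)\le C2^k$. By monotonicity, $D_P(m)\le Cm^\chi$, where

$$\chi=\frac1{1+\log_2(1+\beta/4)}\le\frac1{1+\beta/4}\le1-\frac\beta8=1-\frac a{16q}.\qquad\square$$

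**Proof of Lemma 7.** We first describe one curve.

*The first $4b$ channels.* These have law $P_{\mu_T}$. We can write $\mu_T=\mu_0+2^{-k_0}(\mu_1-\mu_2)$, where $\mu_0$ is uniform and $\mu_1,\mu_2$ are probabilities. Under $P_{\mu_0}$, all sites are independent.

Sites belonging to instants $s\ne t$ are at distance at least $b(|s-t|-1)$, and $2^{-\delta b/4}\le e^{-a}$. By Theorem 1(ii), 1-Lipschitz functions of these channels on disjoint sets of instants $I,J$ have covariance of modulus at most

$$2^{3-k_0}b^2e^a\sum_{s\in I}\sum_{t\in J}e^{-a|s-t|}.\tag{17}$$

If $2^d\ge b$, two instants meet at most four rows. By Theorem 1(iii), these channels are then pairwise independent across instants. To obtain (1), we add two channels whose covariances dominate (17).

*Two auxiliary channels.* Let $\Gamma=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, the matrix of the inequality in [18]. For $\alpha,\beta\in\mathbb R^2$,

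$$|\alpha^\top\Gamma\beta|\le2\|\alpha\|_\infty\|\beta\|_\infty.\tag{18}$$

For each pair $s<t$ in the curve, independently draw $(\zeta_{st},\zeta_{ts})\in\{-1,1\}^2\times\{-1,1\}^2$ with probabilities $\frac1{16}(1+\frac12\zeta_{st}^\top\Gamma\zeta_{ts})$. Both marginals are uniform.

Put $w_{st}=w_0e^{-a|s-t|/2}$. Choose $w_0=w_0(a,\Lambda)>0$ so small that $\sum_{t\ne s}w_{st}\le1$ and $4w_0^2/(1-e^{-a})\le\Lambda$.

Each instant $s$ independently selects $t$ with probability $w_{st}$ and uses $\zeta_{st}$ as its two auxiliary coordinates. With the remaining probability, it uses two fresh uniform signs. These variables are independent of the first $4b$ channels. The other $q-4b-2$ channels are independent uniform signs.

Concatenate independent copies of this curve, so that (A1) holds. For $s\ne t$ in the same curve, the auxiliary coordinates have covariance matrix $w_{st}^2\Gamma/2$. All other covariances between distinct instants vanish. Thus $\lambda_{s,t}=2w_{st}^2$ within a curve, and $\lambda_k\le\Lambda e^{-ak}$.

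*Quasi-association.* Choose $k_0$ with $2^{3-k_0}b^2e^a\le w_0^2$. Let $\varphi(\xi_I)$ and $\psi(\xi_J)$ be 1-Lipschitz, with $I,J$ disjoint.

Average both functions over the selections and the fresh signs. This does not change their covariance, because those variables are independent across instants. The averaged $\varphi$ is 1-Lipschitz in the first $4b$ channels and $w_{st}$-Lipschitz in $\zeta_{st}$ for $s\in I$. The corresponding statement holds for $\psi$.

List as $Y_1,Y_2,\dots$ the finitely many remaining independent variables on which the functions depend. These are the first $4b$ channels of each curve and the pairs $(\zeta_{st},\zeta_{ts})$. Put $\varphi_i=\mathbb E[\varphi\mid Y_1,\dots,Y_i]$, and define $\psi_i$ similarly. Orthogonality of martingale differences gives

$$\mathrm{Cov}(\varphi,\psi)=\sum_i\mathbb E\,\mathrm{Cov}(\varphi_i,\psi_i\mid Y_1,\dots,Y_{i-1}).$$

The functions $\varphi_i,\psi_i$ inherit the Lipschitz bounds. By (17), a curve contributes at most $\sum w_{st}^2$ in modulus, where the sum runs over its pairs $s\in I$, $t\in J$.

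A pair variable contributes only if one of its instants lies in $I$ and the other in $J$. Its conditional covariance is then $\frac12\alpha^\top\Gamma\beta$, where $\alpha$ and $\beta$ are the vectors of first-order Fourier coefficients of $\varphi_i$ and $\psi_i$. Their entries are at most $w_{st}$ in modulus, so (18) bounds this contribution by $w_{st}^2$.

The total is at most $\sum_{s\in I,t\in J}\lambda_{s,t}$, which is (1). □

**Proof of Lemma 8.** On $\mathcal S$, we have $f_t\le1$ and $1-F_t\ge c_0$, where $c_0>0$ depends only on $\mathcal S$. Distinguishing whether $|\hat F_t-F_t|$ exceeds $c_0/2$ gives

$$\ell(\hat Z_t,Z_t)\le C\{\ell(\hat f_t,f_t)+\ell(\hat F_t,F_t)\}.$$

It suffices to treat $\theta\in\{F,f\}$. The times with $|\mathcal T_t|<\sqrt n$ include all $t\le m$ and form a fraction $O(n^{-1/2})$ of all times, so they may be discarded.

Put $V_t=(\xi_{t-1},\dots,\xi_{t-m})$. Let $\theta_t^m$ be the parameter obtained by conditioning on $V_t$ instead of $R_t$.

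*Truncation of the past.* Partition $\{m+1,\dots,np\}$ into at most $np/m$ intervals of length at most $m$. For such an interval $B$,

$$\sum_{t\in B}\mathrm{MI}(\xi_t;R_t\mid V_t)\le\sum_{t\in B}\mathrm{MI}(\xi_t;R_t\mid\xi_{B\cap[1,t)})=\mathrm{MI}(\xi_B;\xi_{[1,\min B)})\le D_P(m).$$

The difference $|\theta_t(s)-\theta_t^m(s)|$ is at most the $\ell^1$ distance between the laws of $\xi_t$ given $R_t$ and given $V_t$. By the inequalities of Pinsker and Jensen, its contribution to the risk is at most $C(D_P(m)/m)^{1/2}$.

*Estimation.* If $V_t=V_u$, then $\|R_t-R_u\|^2\le\frac43\vartheta^{2m}$. Otherwise, $\|R_t-R_u\|\ge2\vartheta^m$. Thus the kernel weight in (2) equals $\mathbf 1\{V_t=V_u\}$.

Fix $s$ and a value $x$ with $P(x):=\mathbb P(V_t=x)>0$. Let $\hat A(x)$ and $\hat P(x)$ be the numerator and the denominator of $\hat\theta_t(s)$, with $V_t$ replaced by $x$, each divided by $|\mathcal T_t|$. By (A1), $\mathbb E\hat P(x)=P(x)$.

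Put $A(x)=\mathbb E\hat A(x)$. The normal density and distribution function are 1-Lipschitz and bounded by one. Hence $A(x)/P(x)$ lies in $[0,1]$ and is within $h_H$ of the value of $\theta_t^m(s)$ at $V_t=x$.

The summand at time $u$ is bounded by $C/h_H$ and depends only on $\xi_{u-m},\dots,\xi_u$ and $\epsilon_u$. For two summands that are $k>m$ curves apart, average over the errors and apply (3). Their covariance is at most $Cmh_H^{-2}e^{-a(k-m)}$ in modulus. Consequently, $\hat A(x)$ and $\hat P(x)$ have standard deviation at most

$$v_n=C\sqrt m\,h_H^{-1}n^{-1/4}=C\sqrt m\,n^{-1/8}.$$

Distinguishing whether $|\hat P(x)-P(x)|$ exceeds $P(x)/2$ gives

$$e(x):=\min\Big\{1,\Big|\frac{\hat A(x)}{\hat P(x)}-\frac{A(x)}{P(x)}\Big|\Big\}\le\frac2{P(x)}\big(|\hat A(x)-A(x)|+|\hat P(x)-P(x)|\big).$$

It follows, without any independence between $V_t$ and the earlier curves, that

$$\mathbb E\,e(V_t)\le\sum_x\min\Big\{P(x),\frac{4v_n}{P(x)}\Big\}\le2^{qm+1}\sqrt{v_n}\le Cn^{-1/40}.$$

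Integration over $\mathcal S$ completes the proof. □

**Proof of Lemma 9.** Let $g_\pm$ and $G_\pm$ be the density and the survival function of $\mathcal N(\pm1,1)$. In each case,

$$|\theta^{(\alpha)}(s)-\theta^{(\alpha')}(s)|\ge|\alpha-\alpha'|\,k(s),$$

where

- $k=|G_+-G_-|$ for the distribution function;
- $k=|g_+-g_-|$ for the density;
- $k=|g_+G_--g_-G_+|$ for the hazard function.

In the last case, the difference equals $(\alpha-\alpha')(g_+G_--g_-G_+)$ divided by the product of the two survival functions, and this product is at most one.

Each function $k$ is positive almost everywhere. For the last one, this holds because the normal hazard function is strictly increasing. Take $c=\int_{\mathcal S}\min\{1,k(s)\}\,ds$. □
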